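# Learning DAGs with Few Root Causes: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the recovery theorem of Misiakos, Wendler and Püschel: for noise-free data from a linear structural equation model (SEM) with random sparse root causes, the true directed acyclic graph (DAG) uniquely minimizes the number of nonzero root causes. First, we show that on $d$ nodes a linear combination of root cause columns loses fewer than $d$ entries to cancellation. Second, with high probability, every column is nonzero in at least $d$ positions where any other given column is zero. Mixing columns therefore destroys sparsity, and the theorem follows. The proof takes about a page and uses only basic linear algebra and Markov's inequality. It also lowers the number of samples from exponential to linear in $d$.

## 1 Introduction

We study the recovery of a weighted DAG from data on its $d$ nodes. In a linear SEM, each node receives an input and adds to it a weighted sum of its parents' values. Misiakos et al. (2023) call these inputs root causes and propose to select the DAG that explains the data with the fewest nonzero ones. Their main theorem justifies this choice: without noise, and given exponentially many samples in $d$, the true DAG is the unique optimum with high probability.

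Their proof groups the samples by support, extracts matching pairs of submatrices, and determines the adjacency matrix entry by entry. It takes seven lemmas and four inductions. In this paper we instead compare whole columns of root causes, a viewpoint taken from dictionary learning (Spielman et al., 2012). Section 4 describes what we owe to that and other work.

**Contributions.** We prove the theorem in full, including uniqueness and recovery of the edge weights. In particular:

- We reduce it to one dimension count and one binomial estimate. The proof does not distinguish support patterns and relies on no earlier uniqueness or identifiability result.
- We show that $O(d)$ samples suffice for every fixed density $p\in(0,1)$ of root causes. This order is optimal.
- We allow any atomless distribution for the nonzero values.

## 2 Linear SEMs with Sparse Root Causes

We recall the model and illustrate it on two nodes.

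**DAG.** A matrix $B\in\mathbb R^{d\times d}$ is *acyclic* if the directed graph of its nonzero entries has no cycles or self-loops. Then $B$ has zero diagonal and $B^d=0$. Hence $I-B$ has the inverse $I+\overline B$, where $\overline B=B+\dots+B^{d-1}$. We write $A$ for the weighted adjacency matrix of the true DAG. For the analysis we number the nodes so that $A$ is strictly upper triangular. Competing DAGs need not respect this order.

**Linear SEM.** The $n$ samples are the rows of $X\in\mathbb R^{n\times d}$. They arise from the root causes $C\in\mathbb R^{n\times d}$ through $X=XA+C$, that is,

$$X=C(I+\overline A)=C(I-A)^{-1}. \tag{1}$$

**Few root causes.** Fix $p\in(0,1)$. The entries of $C$ are independent and satisfy

$$\mathbb P(C_{rj}\neq0)=p,\qquad \mathbb P(C_{rj}=x)=0\quad\text{for every }x\neq0. \tag{2}$$

The model of Misiakos et al. is the case in which the nonzero values are uniform on $[0,1]$. We write $\|\cdot\|_0$ for the number of nonzero entries, $C_{:,j}$ for column $j$ of $C$, and $e_j$ for the $j$-th standard basis vector.

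**Example: one edge.** Take a single edge $1\to2$ of weight $a\ne0$. Explaining the same data by the reversed edge with weight $1/a$ requires the root cause columns

$$-C_{:,2}/a\qquad\text{and}\qquad aC_{:,1}+C_{:,2}.$$

The first is exactly as sparse as $C_{:,2}$. The second is denser than $C_{:,1}$ as soon as adding $C_{:,2}$ creates more nonzero entries than it cancels. So the wrong DAG loses once its columns are suitably paired with the true ones. The general proof works in the same way.

## 3 Recovering the DAG

We state the theorem and then check that it contains the original guarantee.

### 3.1 The global minimizer of the $L^0$ problem

An acyclic matrix $B$ explains $X$ by the root causes $X(I+\overline B)^{-1}=X(I-B)$. The optimization problem is therefore

$$\min_{B\in\mathbb R^{d\times d}}\ \|X(I-B)\|_0\quad\text{s.t.}\quad B\text{ is acyclic}. \tag{3}$$

**Theorem 1.** *Let $X$ be generated by (1) and (2). With probability at least $1-4^de^{-np(1-p)/2}$, the matrix $A$ is the unique global minimizer of (3). In particular, for $\epsilon\in(0,1)$, this holds with probability at least $1-\epsilon$ whenever*

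$$n\ \ge\ \frac{3d+2\ln(1/\epsilon)}{p(1-p)}. \tag{4}$$

The complete proof is in Appendix A.

**Remark.** Linear growth in $d$ is necessary. If $n\le d-2$, the first $d-1$ columns of $X$ satisfy a nontrivial linear relation. Adding its coefficients to the last column of $A$ gives another strictly upper triangular matrix with the same objective value.

### 3.2 The original guarantee

Misiakos et al. (2023, Section 3.2) assert recovery with high probability from exponentially many samples, which is immediate from Theorem 1. Their Appendix C gives an explicit form. With $k=\lfloor dp\rfloor$, it asserts success probability $(1-\epsilon)^2$ when

$$n\ge\frac{2^{3d-2}d(d-1)}{(1-\delta)^2p^k(1-p)^{d-k}},$$

where $\delta>0$ obeys a lower bound that implies $\ln(1/\epsilon)\le2\delta^2$. This must be read with $k\ge1$ and $\delta<1$, as in their proof. Otherwise, letting $p\to0$ or $\delta\to\infty$ makes the event $X=0$ too likely for the assertion to hold. Under this reading $1\le k\le d-1$, so

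$$np(1-p)\ \ge\ 2^{3d-2}d(d-1)\ \ge\ 3d+4\ \ge\ 3d+2\ln(1/\epsilon).$$

Theorem 1 then gives success probability at least $1-\epsilon\ge(1-\epsilon)^2$.

The printed lower bound on $\delta$ actually exceeds $1$ when $k\geq 1$, so we add a comparison that does not depend on it. The original proof works on the event that every support of size $k$ occurs in more than $2^{3d-2}d(d-1)$ rows of $C$. For any $i\ne j$, one of these supports contains $j$ but not $i$. That event thus implies the conclusion of Lemma 2 below, which, up to a null set, is all our proof needs. Every valid probability bound for their event therefore carries over.

## 4 Related work

**Few root causes.** The model, problem (3), and the theorem with exponential sample size are due to Misiakos et al. (2023). The follow-up by Misiakos and Püschel (2025) proves a different guarantee, the consistency of a likelihood estimator for Laplacian inputs. Our last step, which uses triangularity to remove a permutation and a scaling, comes from LiNGAM (Shimizu et al., 2006).

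**Dictionary learning.** Equation (1) is a sparse factorization with a square dictionary. Aharon et al. (2006) prove uniqueness of sparse factorizations from samples of every support of a given size. Cohen and Gillis (2019) give deterministic conditions that need only $O(d)$ samples when every sample is constrained to have a fixed proportion of zeros.

Closest to our proof is Theorem 3 of Spielman et al. (2012). The plan of showing that combinations of columns have larger support and little cancellation is theirs. They assume symmetric subgaussian values, $p$ between $1/d$ and a small constant, and on the order of $d\log d$ samples. Their cancellation estimate retains a fifth of the entries, so their proof also needs expansion bounds for all sets of columns, in three ranges of size, and concentration of the column sizes. Our Lemma 1 loses at most $d-1$ entries, so a single estimate for pairs of columns suffices.

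**Matrix sparsification.** Gottlieb and Neylon (2016, Lemma 5 of the arXiv version) characterize the matrices that no invertible mixing makes sparser. Our inequality (5) is a strict form of their condition. The principle that generic entries allow no accidental cancellation is classical (Edmonds, 1967), and Hoffman and McCormick (1984) use it for sparsification. Lemma 1 is an instance of this principle, which we prove directly. Its analogue for generic matrices without zeros is recorded by Brualdi et al. (1995).

## 5 Limitations

Like the original theorem, Theorem 1 concerns noise-free data and the exact $L^0$ problem. It gives no efficient algorithm and no guarantee for the $L^1$ relaxation. We have not optimized the dependence on $p$: near $p=1/d$, bound (4) is quadratic in $d$, whereas Spielman et al. obtain $O(d\log d)$ in their model. Their model also allows discrete values, which (2) excludes.

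## 6 Conclusion

Any wrong DAG must mix columns of the true root causes. After linearly many samples, mixing gains at least $d$ potential nonzero entries, of which at most $d-1$ cancel. This count identifies the DAG together with its weights.

## Appendix A: Unique Global Minimizer

The proof of Theorem 1 needs one definition and two lemmas.

**Definition.** A row vector $c$ *meets* a column vector $v$ if $c_jv_j\ne0$ for some $j$. It *cancels* $v$ if it meets $v$ and yet $cv=0$.

Thus $\|Cv\|_0$ is the number of rows of $C$ that meet $v$, minus the number that cancel it.

**Lemma 1.** *With probability one, no vector $v\in\mathbb R^d$ is cancelled by $d$ rows of $C$.*

*Proof.* A row $c$ of $C$ cancels a *fixed* vector $w$ with probability zero. Indeed, for some $j$ with $w_j\ne0$, the entry $c_j$ would have to be nonzero and equal to $-\sum_{i\ne j}c_iw_i/w_j$. This number is independent of $c_j$, so (2) applies.

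There are finitely many choices of $d$ rows, so it suffices to treat one, say $c^{(1)},\dots,c^{(d)}$. Let $K_t$ be the common kernel of the first $t$ of them, with $K_0=\mathbb R^d$. Equip $K_t$ with the basis that Gaussian elimination computes from these $t$ rows. The row $c^{(t)}$ is independent of the basis of $K_{t-1}$. Hence, with probability one, for every $t$ the row $c^{(t)}$ cancels no vector of that basis.

On this event, suppose all $d$ rows cancel some $v$. Then $v\neq0$ and $v$ lies in every $K_t$. Since $c^{(t)}$ meets $v\in K_{t-1}$, it meets some basis vector of $K_{t-1}$. It does not cancel that vector, which therefore lies outside $K_t$. So the dimension drops at each of the $d$ steps and $K_d=\{0\}$, a contradiction. ∎

**Lemma 2.** *With probability at least $1-4^de^{-np(1-p)/2}$, for all $i\ne j$ at least $d$ rows $c$ of $C$ have $c_i=0$ and $c_j\ne0$.*

*Proof.* For fixed $i\ne j$, the number $Z$ of such rows is binomial with parameters $n$ and $q=p(1-p)$. By Markov's inequality,

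$$\mathbb P(Z\le d-1)\le2^{d-1}\,\mathbb E\big[2^{-Z}\big]=2^{d-1}(1-q/2)^n\le2^{d-1}e^{-nq/2}.$$

Now sum over the $2\binom d2\le2^{d+1}$ ordered pairs. ∎

**Proof of Theorem 1.** Assume the conclusions of both lemmas. Then for every $v\in\mathbb R^d$ and every $i$ with $v_i\ne0$,

$$\|Cv\|_0\ge\|C_{:,i}\|_0,\quad\text{with equality only if }v\text{ is a multiple of }e_i. \tag{5}$$

For multiples of $e_i$ this is clear. Otherwise $v_j\ne0$ for some $j\ne i$. Then $v$ is met by the $\|C_{:,i}\|_0$ rows with $c_i\ne0$ and, by Lemma 2, by at least $d$ further rows. By Lemma 1 fewer than $d$ rows cancel it, so the inequality is strict.

The objective value of $A$ in (3) is $\|C\|_0$. Let $B$ be acyclic with $\|X(I-B)\|_0\le\|C\|_0$. Put $M=(I-A)^{-1}(I-B)$, so that $X(I-B)=CM$. As $M$ is invertible, some term in the expansion of its determinant is nonzero. That is, there is a permutation $\pi$ with $\lambda_j:=M_{\pi(j),j}\ne0$ for all $j$. By (5),

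$$\|C\|_0\ \ge\ \|CM\|_0=\sum_j\|CM_{:,j}\|_0\ \ge\ \sum_j\|C_{:,\pi(j)}\|_0=\|C\|_0.$$

Equality must hold in every term, so $M_{:,j}=\lambda_je_{\pi(j)}$ for all $j$.

Since $B$ has zero diagonal, the $(j,j)$ entry of $I-B=(I-A)M$ now reads

$$1=\lambda_j\,(I-A)_{j,\pi(j)}.$$

The matrix $I-A$ is upper triangular, so $\pi(j)\ge j$ for all $j$, which forces $\pi$ to be the identity. The same equation then gives $\lambda_j=1$. Hence $M=I$ and $B=A$.

Finally, under (4) the failure probability is at most $(4e^{-3/2})^d\epsilon\le\epsilon$. ∎
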